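# The Limits of Local Covariance for Randomized Manifold Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized manifold smoothing (Niazi et al., 2026) chooses its noise from the covariance of an input's neighbors, with the aim of certifying natural variations of that input. We determine how far this idea can be improved. We consider an $m$-dimensional patch of bounded curvature in $\mathbb R^d$, sampled with a density bounded below. The noise is additive, is fixed at the input, and must certify the whole patch from the top-class probability. We give a formula in the covariance eigenvalues for the least noise energy of any rule that sees only the population covariance. An explicit Gaussian attains it. The lower bound holds for all noise laws and for every covariance realized within a quarter of the curvature bound. The constants depend only on the density bound. The formula is governed by the **power $4/(m+4)$** of the covariance, and larger powers, including the first power used in manifold smoothing, can miss manifold points arbitrarily close to the input. For fixed $m\ge5$ and a fixed ratio of radius to reach, every valid covariance rule can lose a factor of order $d^{(m-4)/(m+4)}$ against a rule that knows the manifold.

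## 1 Introduction

A robustness certificate is useful when the region it protects contains the inputs that may actually occur. Randomized smoothing protects a Euclidean ball by adding noise in every direction (Lecuyer et al., 2019; Cohen et al., 2019). Certifying radius $\rho$ in $\mathbb R^d$ at a fixed confidence then takes noise whose *energy*, or expected squared norm, has order $d\rho^2$.

Niazi et al. (2026) propose to spend this energy along the data. They compute the covariance $\Sigma$ of the neighbors of an input $x$, smooth with $\mathcal N(0,\sigma^2\Sigma)$, and certify an ellipsoid. Their theory shows that the estimated ellipsoid approaches an ideal one defined by the tangent space. Natural variations of $x$, however, lie on the curved manifold, and convergence to a tangent ellipsoid does not show that they are certified. This leads to the following question.

> *What is the least noise that certifies the manifold around $x$, if the noise must be chosen from the local covariance?*

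We answer it for additive noise held fixed at $x$, on an $m$-dimensional graph patch with bounded curvature and a sampling density bounded below. Our contributions are:

- **Matching bounds for each covariance.** We find the optimal energy up to constants that depend on neither $m$ nor $d$. The lower bound starts from any patch that uses at most a quarter of the allowed curvature. It builds other patches with *exactly* the same covariance, which no cheaper noise can certify together (Theorem 4.1).
- **A critical exponent.** Adding a power $\Sigma^\beta$ to the covariance and rescaling certifies every patch when $\beta<4/(m+4)$. It fails at every scale when $\beta>4/(m+4)$ (Theorem 4.2).
- **The price of using only the covariance.** When the neighbors are drawn from the patch, the loss against full knowledge is bounded for $m\le3$. For fixed $m\ge5$ and a fixed ratio of radius to reach, its worst-case order is $d^{(m-4)/(m+4)}$ (Theorem 4.3).
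- **Finitely many neighbors.** With $k\gtrsim m\log d$ independent neighbors, adding a ridge makes our rule valid with high probability. The cost of the ridge is necessary for every procedure, up to a logarithmic factor (Theorem 4.4).

## 2 Related Work

**Data-adapted certification.** Eiras et al. (2022) optimize an ellipsoid for each input, and Pfrommer et al. (2023) smooth after a global projection. Súkeník et al. (2022) study the loss of soundness when the noise is recomputed at the perturbed input. We follow Niazi et al. (2026) in holding the noise fixed, so the obstruction here is a different one.

**Lower bounds on noise.** Blum et al. (2020) and Yang et al. (2020) bound the noise needed to certify norm balls. In differential privacy, Edmonds et al. (2020) and Nikolov & Tang (2023) relate the optimal noise for a *known* set to a covering ellipsoid of least trace. We borrow the reduction to directional variances from these works. We also use the dual quantity $\operatorname{tr}\Sigma^{1/2}$ of Nikolov & Tang in Theorem 4.3.

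**Local covariance.** Malik et al. (2018) analyze local Mahalanobis distances on a fixed smooth manifold, including the effect of retaining too many eigenvalues. Hiding a bump between sample points is standard in lower bounds for manifold estimation (Aamari & Levrard, 2019), and we use it in Theorem 4.4.

**Fractional powers.** Our upper bounds rest on a Gagliardo–Nirenberg inequality (Nirenberg, 1959), which we prove with explicit dependence on $m$. Its link to fractional powers of a covariance operator is known in kernel regression as the embedding property (Steinwart et al., 2009; Fischer & Steinwart, 2020). Pauwels et al. (2018) study the related leverage scores. Theorem 4.2(a) and the ridge argument in Theorem 4.4(a) follow this line.

**Summary.** The noise lower bounds above concern a known target set. In our problem the set is known only through its covariance. The main new ingredient is a converse to the interpolation inequality at each given covariance, obtained from deformations that preserve that covariance exactly.

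## 3 Smoothing from a Local Covariance

### 3.1 Notation

We place the input at $x=0$. Fix dimensions $1\le m<d$, a reach $\tau$, a radius $0<\rho\le\tau/2$ and a density bound $\kappa\ge1$. Put

$$N=d-m,\qquad w=\frac{\rho^2}{\tau},\qquad q=\frac4{m+4},\qquad L=\sqrt{\kappa m}.$$

The length $w$ is the scale on which the patch leaves its tangent plane. We write $\mathbb B$ for the closed unit ball of $\mathbb R^m$, $U$ for its uniform law, and $\operatorname{sd}$ for standard deviation. **The positive constants $c$ and $C$ depend only on $\kappa$.**

For $0<b\le1$, a *neighborhood of class $\mathfrak N_b$* is a pair $(Y,\nu)$ of the following form. In some orthonormal coordinates of $\mathbb R^d$,

$$Y(t)=(\rho t,\;wF(t)),\qquad F(0)=0,\quad \|DF(0)\|\le b,\quad \sup_t\|D^2F(t)\|\le b,$$

where $F\in C^2(\mathbb R^m,\mathbb R^N)$ and the norms are operator norms. The probability measure $\nu$ is supported on $2\mathbb B$ and satisfies $\nu\ge U/\kappa$. The *patch* is $Y(\mathbb B)$. The *local covariance* is $\Sigma=\operatorname{Cov}_{t\sim\nu}Y(t)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $v_i$. Taylor's theorem gives

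$$|F|\le4b\ \text{ on }2\mathbb B,\qquad |Y|\le2\rho\ \text{ on }\mathbb B.\tag{1}$$

The patch contains every point of the manifold $\mathcal M=Y(\mathbb R^m)$ within distance $\rho$ of $x$. Each chord $y'-y$ of $\mathcal M$ is within $b|y'-y|^2/(2\tau)$ of the tangent space at $y$, so $\mathcal M$ has reach at least $\tau/b$ (Federer, 1959, Theorem 4.18). The model is the usual tangent chart of a manifold of positive reach. The freedom in $\nu$ accommodates nonuniform densities and approximate neighbor search.

### 3.2 Certifying the patch

Let $\delta\sim Q$ be additive noise, with energy $\operatorname{En}(Q)=\mathbb E|\delta|^2$. We say that $Q$ *certifies* $z$ if, for every measurable decision region $\Omega$,

$$\Pr[\delta\in\Omega]\ge\Phi(1)\quad\Longrightarrow\quad\Pr[z+\delta\in\Omega]\ge\tfrac12 .$$

Here $\Phi$ is the standard normal distribution function. Any other fixed level in $(1/2,1)$ changes only the constants below.

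By Cohen et al. (2019) and whitening, $\mathcal N(0,S)$ certifies exactly the ellipsoid $\{S^{1/2}y:|y|\le1\}$. For $S=\sigma^2\Sigma$, this is the region of Niazi et al. with whitened radius $\sigma$.

A *covariance rule* maps $\Sigma$ to a law $Q$ and may depend on $m,d,\rho,\tau,\kappa$. It is *valid* if it certifies every point of the patch for every neighborhood in $\mathfrak N_1$.

### 3.3 Noise from a fractional power

A bump of width $h$ can have height of order $wh^2$ while contributing only $w^2h^{m+4}$ to the variance. A small eigenvalue $\lambda$ may therefore conceal a displacement of order $w^{1-q}\lambda^{q/2}$, which is much larger than $\sqrt\lambda$. Our rule allows for this. Define

$$\phi(\lambda)=10\max\big\{L\sqrt\lambda,\ w^{1-q}(L\sqrt\lambda)^q\big\},\qquad \mu_i=\min\{2\rho,\phi(\lambda_i)\},$$

$$\Lambda=\sum_{i=1}^d\frac{\mu_i}{\sqrt i},\qquad S(\Sigma)=2\Lambda\sum_{i=1}^d\frac{\mu_i}{\sqrt i}\,v_iv_i^\top.\tag{2}$$

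The rule keeps the principal directions and changes only their variances. Its energy is governed by

$$\Psi(\Sigma)=m\rho^2+w^{2-2q}\Big(\sum_{i>m}\frac{\lambda_i^{q/2}}{\sqrt i}\Big)^2 .\tag{3}$$

## 4 Theoretical Results

### 4.1 The optimal energy

*Can any other use of the covariance do better than (2)?*

**Theorem 4.1 (Optimal noise for each covariance).**

**(a)** The rule $\Sigma\mapsto\mathcal N(0,S(\Sigma))$ is valid. On every neighborhood in $\mathfrak N_1$, its energy is at most $C\,\Psi(\Sigma)$.

**(b)** Let $\Sigma$ be the covariance of any neighborhood $(Y,\nu)$ in $\mathfrak N_{1/4}$. Suppose that a law $Q$ certifies the patch of every neighborhood in $\mathfrak N_1$ with covariance $\Sigma$. Then
$$\operatorname{En}(Q)\ge c\,\Psi(\Sigma).$$

In (b), $Q$ need not be Gaussian, centered or aligned with the eigenvectors. The proof uses only neighborhoods with the same coordinates and the same $\nu$, and only points within distance $\rho$ of $x$.

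### 4.2 The critical exponent

*Does noise proportional to the covariance certify the manifold?* For $0<\beta\le1$, let $S_\beta=\Sigma+w^{2-2\beta}\Sigma^\beta$. The case $\beta=1$ is manifold smoothing with the population covariance and no numerical eigenvalue floor.

**Theorem 4.2 (Threshold at $4/(m+4)$).**

**(a)** If $\beta<q$, there is a $\sigma$ depending only on $m,\kappa,\beta$ for which the rule $\mathcal N(0,\sigma^2S_\beta)$ is valid in every ambient dimension.

**(b)** If $\beta>q$, this rule is invalid for every $\sigma$, already when $d=m+1$ and $\nu=U$. The uncertified point can be taken arbitrarily close to $x$.

**(c)** For any neighborhood with $\nu$ supported on $\mathbb B$, if $\mathcal N(0,\sigma^2\Sigma)$ certifies the patch, then $\sigma^2\ge\operatorname{rank}\Sigma$.

Suppose that $\nu=U$ and the patch spans $\mathbb R^d$. Then $\operatorname{tr}\Sigma\ge m\rho^2/(m+2)$, so (c) forces manifold smoothing to use energy at least $d\rho^2/3$. By (1), isotropic noise certifies the same patch with energy $4d\rho^2$.

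> To certify such a patch, noise proportional to the covariance saves at most a constant factor over isotropic noise.

### 4.3 The price of using only the covariance

*How much would full knowledge of the manifold save?* Let $\mathrm{OPT}$ be the infimum of the energies of all laws that certify a given patch.

**Theorem 4.3 (Loss against full knowledge).**

**(a)** For every neighborhood in $\mathfrak N_1$ with $\nu$ supported on $\mathbb B$,
$$\Psi(\Sigma)\le C\cdot\mathrm{OPT}\cdot\begin{cases}1,&m\le3,\\ \log^2d,&m=4,\\ d^{(m-4)/(m+4)},&m\ge5.\end{cases}$$

**(b)** For $m\ge5$ and $d\ge5m$, some neighborhood in $\mathfrak N_{1/4}$ with $\nu=U$ satisfies
$$\mathrm{OPT}\le4m\rho^2,\qquad\Psi(\Sigma)\ge c_m\,w^2d^{(m-4)/(m+4)},$$
where $c_m>0$ depends only on $m$.

By Theorem 4.1(b), every valid covariance rule spends energy polynomial in $d$ on the patch in (b). Energy independent of $d$ would have sufficed.

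### 4.4 Finitely many neighbors

*What changes when the covariance is estimated?* Let $y_1,\dots,y_k$ be independent copies of $Y(t)$ with $t\sim\nu$. Let $\widehat\Sigma$ be their sample covariance, normalized by $k-1$.

**Theorem 4.4 (The cost of sampling).**

**(a)** Let $0<\alpha<1/2$ and $\ell=\log(d/\alpha)$, and assume $k\ge900\kappa^2m\ell$. Set
$$h=\Big(\frac{900\kappa^2m\ell}{k}\Big)^{1/m},\qquad\widetilde\Sigma=6\kappa^2\widehat\Sigma+\frac{2w^2h^{m+4}}m\,I .$$
For every neighborhood in $\mathfrak N_1$, the law $\mathcal N(0,S(\widetilde\Sigma))$ certifies the patch with probability at least $1-\alpha$. Its energy is at most
$$C\big(\Psi(\widehat\Sigma)+d\,w^2(\ell/k)^{4/m}\big).$$

**(b)** Let $k\ge1$. Suppose that a procedure maps $y_1,\dots,y_k$ to a noise law and certifies the patch with probability at least $3/4$ for every neighborhood in $\mathfrak N_1$. Then its expected energy is at least $c\,d\,w^2k^{-4/m}$ on every neighborhood in $\mathfrak N_{1/4}$.

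For $k\le2^m$, the lower bound has order $dw^2$. This is the cost of isotropic noise at the scale of the curvature.

## 5 Discussion and Conclusion

**Discussion.** Niazi et al. compare variances proportional to the eigenvalues with equal variances on the retained subspace. These correspond to the exponents $1$ and $0$. The critical exponent for certifying the manifold lies between them and tends to $0$ as the intrinsic dimension grows.

**Limitations.** The constants are not optimized, and the one in Theorem 4.1(b) is very small. Rule (2) needs the parameters $m,\rho,\tau,\kappa$. Our deformations preserve the law of the tangent coordinates, so a neighborhood that is an exact Euclidean ball becomes an approximate one. Theorem 4.1(b) does not cover rules that use further statistics of the neighbors. We leave open the endpoint $\beta=q$ and the exact loss at $m=4$.

We measure noise energy, which does not by itself determine a classifier's accuracy. Non-additive smoothing, stronger smoothness assumptions, or certifying only most of the patch may allow less noise.

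**Summary.** In this model, (3) is the cost of certifying a patch from its covariance, and a reweighting of the principal components attains it. Improving on it by more than a constant, at a covariance from $\mathfrak N_{1/4}$, requires information beyond the covariance.

## Overview of the Appendix

Section A.1 outlines the argument, and Section A.2 proves two lemmas. Sections A.3 and A.4 prove Theorem 4.1. Sections A.5–A.7 prove the remaining theorems in order.

## A Theory and Proofs

### A.1 Outline

The upper bound controls each linear functional on the patch by its variance and the curvature. Summation by parts then places the patch inside the ellipsoid of (2).

For the lower bound, we sort the normal directions into blocks by variance. We add one bump for each block, with all bumps centered at the same point. Their heights accumulate at that point, while their second derivatives occupy disjoint annuli. The bumps change the covariance slightly, and a Gram–Schmidt step restores it exactly. This step runs from large variances to small ones, which keeps it from increasing the curvature much or cancelling the bumps.

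### A.2 Two basic estimates

In lower bounds we may assume that $Q$ has finite energy. Coordinate vectors are denoted by $e_i$, and $S^+$ is the pseudoinverse of $S$.

**Lemma A.1.** If $Q$ certifies $z$, then $|\theta\cdot z|\le6\operatorname{sd}(\theta\cdot\delta)$ for every $\theta\in\mathbb R^d$.

*Proof.* By Chebyshev's inequality, the slab $\Omega=\{y:|\theta\cdot(y-\mathbb E\delta)|\le3\operatorname{sd}(\theta\cdot\delta)\}$ has probability at least $8/9>\Phi(1)$. If the claim fails, then $z+\delta\in\Omega$ implies $\delta\notin\Omega$. That event has probability at most $1/9$, so $z$ is not certified. ∎

Apply the lemma to the points $Y(e_i/2)$, $i\le m$. Every $Q$ that certifies a patch then satisfies

$$\operatorname{En}(Q)\ge m\rho^2/144.\tag{4}$$

**Lemma A.2.** Let $f\in C^2(\mathbb R^m)$ satisfy $\|D^2f\|\le M$. For $t,t'\in\mathbb B$ and $0<h\le1$,

$$|f(t)-f(t')|\le4Mh^2+6\sqrt m\,h^{-m/2}\operatorname{sd}_U(f).\tag{5}$$

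Consequently, if $\sqrt m\operatorname{sd}_U(f)\le s$, then

$$|f(t)-f(t')|\le10\max\{s,\ M^{1-q}s^q\}.\tag{6}$$

*Proof.* Assume $\mathbb E_Uf=0$, and put $R=h^{-m/2}\operatorname{sd}_U(f)$. The ball of radius $h$ centered at $t_1=(1-h)t$ contains $t$ and lies in $\mathbb B$. For $y$ uniform on $h\mathbb B$, we therefore have $\mathbb Ef(t_1+y)^2\le R^2$. Averaging the Taylor expansion at $t_1$ gives $|f(t_1)|\le R+Mh^2/2$.

Let $g=\nabla f(t_1)$. If $|g|>Mh$, the derivative of $f$ along $e=g/|g|$ is at least $|g|-Mh$ on this ball. The reflection $y^*=y-2(y\cdot e)e$ then satisfies
$$|f(t_1+y)-f(t_1+y^*)|\ge2|y\cdot e|\,(|g|-Mh).$$
Take $L^2$ norms and use $\mathbb E(y\cdot e)^2=h^2/(m+2)$. This gives $|g|h\le Mh^2+\sqrt{m+2}\,R$, which also holds when $|g|\le Mh$. Hence
$$|f(t)|\le|f(t_1)|+|g|h+\tfrac12Mh^2\le2Mh^2+3\sqrt m\,R.$$
The same bound at $t'$ proves (5).

For (6), take $h=1$ if $s\ge M$ and $h=(s/M)^{q/2}$ if $0<s<M$. If $s=0$, let $h\to0$. ∎

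We also fix a smooth radial function $\chi:\mathbb R^m\to[0,1]$ that equals $1$ for $|t|\le1/2$ and $0$ for $|t|\ge1$. The Hessian of a radial function $\psi(|t|)$ has eigenvalues $\psi''$ and $\psi'/|t|$. We may therefore assume $\|D^2\chi\|\le C_\chi$ for an absolute constant $C_\chi\ge1$.

### A.3 Proof of Theorem 4.1(a)

**Coverage.** Let $\Sigma_U=\operatorname{Cov}_U(Y)$. Since $\nu\ge U/\kappa$, we have $\Sigma_U\preceq\kappa\Sigma$. The coverage argument uses no other property of $\Sigma$.

Let $z=\sum_iz_iv_i$ lie in the patch, and let $\theta$ be a unit vector in the span of $v_i,\dots,v_d$. Apply (6) to $f=\theta\cdot Y$ with $t'=0$, $M=w$ and $s=L\sqrt{\lambda_i}$. Together with (1), this gives

$$\sum_{l\ge i}z_l^2\le\mu_i^2.\tag{7}$$

Let $n$ be the last index with $\mu_n>0$, so that $z_i=0$ for $i>n$. The numbers $\omega_i=\sqrt i/\mu_i$, with $\omega_0=0$, increase for $i\le n$. Sum by parts, and then use $\mu_i^2/\mu_{i-1}\ge2\mu_i-\mu_{i-1}$:
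$$\sum_{i\le n}\omega_iz_i^2\le\sum_{i\le n}(\omega_i-\omega_{i-1})\mu_i^2\le2\sum_{i\le n}\mu_i\big(\sqrt i-\sqrt{i-1}\big)\le2\Lambda.$$
Thus $z$ lies in the range of $S(\Sigma)$ and $z^\top S(\Sigma)^+z\le1$. So $z$ is certified.

**Energy.** The energy equals $2\Lambda^2$. The indices $i\le2m$ contribute at most $4\sqrt{2m}\,\rho$ to $\Lambda$.

The sum of the $N$ smallest eigenvalues is at most the trace of $\Sigma$ on the last $N$ coordinates. By (1), this trace is at most $16w^2$. Hence $\lambda_i\le16w^2/m$ for $i>2m$. Since $m^{q/2}\le3/2$, for every $C_1\ge1$ we have

$$\lambda\le C_1w^2/m\quad\Longrightarrow\quad\phi(\lambda)\le15\sqrt{\kappa C_1}\;w^{1-q}\lambda^{q/2}.\tag{8}$$

Applying (8) to the indices $i>2m$ gives $2\Lambda^2\le C\Psi(\Sigma)$. ∎

### A.4 Proof of Theorem 4.1(b)

Fix $(Y,\nu)\in\mathfrak N_{1/4}$, so that $|F|\le1$ on $2\mathbb B$. Moments of functions of $t$ are taken under $\nu$.

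#### A.4.1 Removing the linear part

For a continuous map $H:\mathbb R^m\to\mathbb R^N$, define
$$B_H=\operatorname{Cov}(H,t)\operatorname{Cov}(t)^{-1},\qquad H^\circ(t)=H(t)-B_Ht.$$
The residual $H^\circ$ is uncorrelated with $t$. Also $\operatorname{Cov}(t)\succeq I/(\kappa(m+2))\succeq I/(4L^2)$. It follows that

$$\operatorname{Cov}(H^\circ)\preceq\operatorname{Cov}(H),\qquad|B_H^\top\theta|\le2L\operatorname{sd}(\theta\cdot H).\tag{9}$$

Let $\Gamma=\operatorname{Cov}(F^\circ)\preceq I$, with eigenvalues $\gamma_1\ge\dots\ge\gamma_N$. Then

$$\Sigma=\operatorname{Cov}\big((\rho t,\,wB_Ft)\big)+(0\oplus w^2\Gamma).\tag{10}$$

The first summand has rank $m$, so $\lambda_{m+i}\le w^2\gamma_i$. If $\Gamma=0$, the theorem follows from (4). We assume $\Gamma\ne0$.

#### A.4.2 Blocks of comparable variance

Put $p=(m+4)/2=2/q$. For $j\ge0$, let $V_j$ be spanned by the eigenvectors of $\Gamma$ with
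$$2^{-(j+1)p}<\sqrt{\gamma_i}\le2^{-jp}.$$
Let $n_j=\dim V_j$ and $V=\bigoplus_jV_j$. Empty blocks are omitted throughout, so all sums over $j$ are finite. Write $u_j$ for the component of $u$ in $V_j$, and define
$$\|u\|_*=\max_j4^j|u_j|\qquad(u\in V).$$

On block $j$ we have $\gamma_i^{q/2}\le4^{-j}$. The sum of $i^{-1/2}$ over any $n_j$ distinct positive integers is at most $2\sqrt{n_j}$. Hence

$$w^{1-q}\sum_{i>m}\frac{\lambda_i^{q/2}}{\sqrt i}\le2w\sum_j4^{-j}\sqrt{n_j}.\tag{11}$$

Now apply (6) to $\theta\cdot F^\circ$ with $M=1$ and $t'=0$. We may take $s=L2^{-jp}$ for a unit vector $\theta\in V_j$, and $s=0$ for a unit vector $\theta\perp V$. This gives

$$F^\circ(t)\in V,\qquad\|F^\circ(t)\|_*\le10L\qquad(t\in\mathbb B).\tag{12}$$

#### A.4.3 A center with little mass at every scale

There is a point $t_0$ with $1/4\le|t_0|\le1/2$ and

$$\nu(B(t_0,r))\le(48r)^m\quad\text{for all }r>0.\tag{13}$$

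Suppose otherwise, and take a ball of radius $1/8$ inside this annulus. Each of its points is the center of a ball that violates (13), necessarily of radius below $1/48$. Vitali's covering lemma gives disjoint such balls, with radii $r_i$, whose fivefold dilates cover it. Comparing volumes gives $8^{-m}\le\sum_i(5r_i)^m\le(5/48)^m$, a contradiction.

#### A.4.4 Nested bumps

Set
$$\eta=\frac{10^{-12}}\kappa,\qquad a=\frac{\eta^2}{4C_\chi},\qquad\varepsilon=10a(96\eta)^{m/2},\qquad\varepsilon'=100\cdot2^{m/2}\varepsilon .$$
The number $a$ depends only on $\kappa$. For every $m\ge1$,

$$L\varepsilon'=1000\,a\sqrt{\kappa m}\,(192\eta)^{m/2}\le a/30.\tag{14}$$

Given $u\in V$ with $\|u\|_*\le1$, define
$$\chi_j(t)=\chi\big(2^j(t-t_0)/\eta\big),\qquad G(t)=a\sum_j\chi_j(t)\,u_j .$$
Then $G(t_0)=au$, and $G$ vanishes near $0$. The Hessian of $\chi_j$ vanishes outside the annulus $\eta2^{-j-1}<|t-t_0|<\eta2^{-j}$. These annuli are disjoint, so $\|D^2G\|\le aC_\chi/\eta^2=1/4$.

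For $\theta\in\mathbb R^N$, put $s_j=|\Gamma^{1/2}\theta_j|$. The definition of $V_j$ and (13) give
$$|\theta\cdot u_j|\le2^p\,2^{jm/2}s_j,\qquad\mathbb E\chi_j\chi_l\le(48\eta)^m2^{-m\max(j,l)}.$$
Therefore
$$\mathbb E(\theta\cdot G)^2\le16a^2(96\eta)^m\sum_{j,l}2^{-m|j-l|/2}s_js_l .$$
The symmetric matrix $(2^{-m|j-l|/2})$ has row sums below $6$, and $\sum_js_j^2=\theta^\top\Gamma\theta$. Thus

$$\operatorname{Cov}(G)\preceq\varepsilon^2\Gamma.\tag{15}$$

#### A.4.5 Restoring the covariance exactly

Let $Z=\Gamma^{-1/2}(F^\circ+G^\circ)$, where $\Gamma^{-1/2}$ is taken to be zero on $V^\perp$. Let $W$ be the covariance of $Z$, viewed as an operator on $V$. By (9), (15) and the triangle inequality for standard deviations, its eigenvalues lie between $(1-\varepsilon)^2$ and $(1+\varepsilon)^2$. So $\|W-I\|\le3\varepsilon\le1/4$.

Orthonormalize the blocks of $Z$ in increasing order of $j$:
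$$(TZ)_j=R_j^{-1/2}\big(Z_j-W_{j,<j}W_{<j,<j}^{-1}Z_{<j}\big),$$
where $R_j$ is the covariance of the expression in parentheses. The matrix $T$ is block lower triangular, and $\operatorname{Cov}(TZ)=I$.

Each $R_j$ is a Schur complement in a principal submatrix of $W$, so its eigenvalues lie in $[1-3\varepsilon,1+3\varepsilon]$. Also $\|W_{j,<j}\|\le3\varepsilon$. The diagonal blocks of $T-I$ thus have norm at most $3\varepsilon$. The other blocks have norm at most $3\varepsilon(1-3\varepsilon)^{-3/2}\le6\varepsilon$.

Let $A=\Gamma^{1/2}T\Gamma^{-1/2}$ on $V$, and $A=I$ on $V^\perp$. The blocks of $A-I$ vanish above the diagonal. For $l\le j$,
$$\|(A-I)_{jl}\|\le6\varepsilon\,2^{-jp}2^{(l+1)p}=24\cdot2^{m/2}\varepsilon\;2^{-(j-l)p}.$$
Sum over $n=j-l\ge0$, using $\sum_n2^{-np}\le\sum_n4^n2^{-np}=\sum_n2^{-nm/2}<4$. We obtain

$$\|A-I\|\le\varepsilon',\qquad\|(A-I)y\|_*\le\varepsilon'\|y\|_*\quad(y\in V).\tag{16}$$

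Define the deformed neighborhood by
$$F_u(t)=B_Ft+A\big(F^\circ(t)+G^\circ(t)\big),\qquad Y_u(t)=(\rho t,\,wF_u(t)).$$
The second summand of $F_u$ is uncorrelated with $t$ and has covariance $\Gamma$. By (10), **the covariance of $(Y_u,\nu)$ is exactly $\Sigma$**.

We check that $(Y_u,\nu)\in\mathfrak N_1$. We have $F_u(0)=0$ and $\|D^2F_u\|\le\|A\|(\frac14+\frac14)\le1$. Moreover,
$$DF_u(0)=A\,DF(0)-(A-I)B_F-AB_G.$$
By (9) and (15), $\|B_F\|\le2L$ and $\|B_G\|\le2L\varepsilon$. Hence $\|DF_u(0)\|\le\frac12+2L\varepsilon'+4L\varepsilon\le1$.

#### A.4.6 The displacement survives the correction

At the center of the bumps,
$$F_u(t_0)-F(t_0)-au=(A-I)\big(F^\circ(t_0)+au\big)-AB_Gt_0 .$$
The range of $B_G$ lies in $V$. For a unit vector $\theta\in V_j$, (9) and (15) give $|\theta\cdot B_Gt_0|\le L\varepsilon2^{-jp}$. Thus $\|B_Gt_0\|_*\le L\varepsilon$. By (12), (14) and (16),

$$\|F_u(t_0)-F(t_0)-au\|_*\le\varepsilon'(10L+a)+2L\varepsilon\le13L\varepsilon'\le a/2.\tag{17}$$

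#### A.4.7 From displacements to energy

Let $\theta\in V$ have independent uniform $\pm1$ coordinates in the eigenbasis of $\Gamma$. Then $|\theta_j|=\sqrt{n_j}$, and $\mathbb E\theta\theta^\top$ is the projection onto $V$.

For each value of $\theta$, choose $u_j=4^{-j}\theta_j/|\theta_j|$. By (17),
$$\theta\cdot\big(F_u(t_0)-F(t_0)\big)\ge\frac a2\sum_j4^{-j}\sqrt{n_j}.$$
The law $Q$ certifies both $Y(t_0)$ and $Y_u(t_0)$. Applying Lemma A.1 to each gives
$$\operatorname{sd}\big((0,\theta)\cdot\delta\big)\ge\frac{aw}{24}\sum_j4^{-j}\sqrt{n_j}.$$
Square this inequality and average over $\theta$. The left side becomes the trace of $\operatorname{Cov}(\delta)$ on $\{0\}\times V$, which is at most $\operatorname{En}(Q)$. Combining this with (11) and (4) gives $\operatorname{En}(Q)\ge c\Psi(\Sigma)$. ∎

### A.5 Proof of Theorem 4.2

**(a)** Let $z$ lie in the patch. By (7), it lies in the range of $\Sigma$. Let $z'$ be its component on the eigenvalues above $w^2$, and put $\theta=\Sigma^+z'$ and $y=(z'^\top\Sigma^+z')^{1/2}$. Then $\theta^\top\Sigma\theta=y^2$ and $w|\theta|\le y$. Applying (6) to $\theta\cdot Y$ with $M=y$ and $s=Ly$ gives $y^2=\theta\cdot z\le10Ly$.

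For $n\ge0$, consider the eigenvalues in $(4^{-n-1}w^2,4^{-n}w^2]$. By (7), the corresponding component of $z$ has norm at most $10Lw2^{-nq}$. On this subspace $S_\beta\succeq w^24^{-(n+1)\beta}I$. Therefore
$$z^\top S_\beta^+z\le100L^2+400L^2\sum_{n\ge0}4^{-n(q-\beta)}.$$
The right side is finite for $\beta<q$, and we take it as $\sigma^2$.

**(b)** For $0<r<1/3$, choose $t_0$ with $|t_0|=2r$ and set $F(t)=r^2\chi((t-t_0)/r)/C_\chi$. With $\nu=U$ this is a neighborhood in $\mathfrak N_1$, and $e_d^\top\Sigma e_d\le w^2r^{m+4}$. Jensen's inequality gives $e_d^\top\Sigma^\beta e_d\le(e_d^\top\Sigma e_d)^\beta$. Hence $e_d^\top S_\beta e_d\le2w^2r^{4\beta/q}$.

Certifying $Y(t_0)$ thus requires $r^2/C_\chi\le\sqrt2\,\sigma r^{2\beta/q}$. When $\beta>q$, this fails for all small $r$. Finally, $Y(t_0)\to0$ as $r\to0$.

**(c)** Every point of the patch satisfies $z^\top\Sigma^+z\le\sigma^2$. Averaging under $\nu$ gives $\sigma^2\ge\operatorname{tr}(\Sigma^+\Sigma)=\operatorname{rank}\Sigma$. ∎

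### A.6 Proof of Theorem 4.3

**(a)** Let $Q$ certify the patch, with covariance $K$ and energy $E$. By Lemma A.1, each point $z$ of the patch lies in the range of $K$ and satisfies $z^\top K^+z\le36$. Averaging gives $\operatorname{tr}(K^+\Sigma)\le36$. By Cauchy–Schwarz,
$$\operatorname{tr}\Sigma^{1/2}\le\sqrt{\operatorname{tr}K\cdot\operatorname{tr}(K^+\Sigma)}\le6\sqrt E.$$
Hence $\sqrt{\lambda_i}\le6\sqrt E/i$. By (4), also $w\le\rho/2\le6\sqrt E$. Substituting into (3) gives
$$\Psi(\Sigma)\le144E+36E\Big(\sum_{i\le d}i^{-q-1/2}\Big)^2 .$$
For $m\le3$ we have $q\ge4/7$, and the sum is bounded. For $m=4$ it is at most $1+\log d$. For $m\ge5$ we have $q\le4/9$, and it is at most $18d^{1/2-q}$. The claim follows because $1-2q=(m-4)/(m+4)$.

**(b)** Choose distinct vectors $\xi_1,\dots,\xi_N\in\{1,\dots,\lceil N^{1/m}\rceil\}^m$, and define the coordinates of $F$ by
$$F_i(t)=\frac{a_m}N\big(\cos(2\pi\sqrt m\,\xi_i\cdot t)-1\big).$$
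Then $F(0)=0$ and $DF(0)=0$. Also $\|D^2F\|^2\le C_ma_m^2N^{-1+4/m}$, where $C_m$ depends only on $m$. A sufficiently small $a_m\in(0,1]$, independent of $N$, therefore gives a neighborhood in $\mathfrak N_{1/4}$.

Since $|F|^2\le4/N$, the Gaussian with covariance $2\rho^2I_m\oplus(8w^2/N)I_N$ certifies the patch. Its energy is $2m\rho^2+8w^2\le4m\rho^2$.

The centered cube of side $1/\sqrt m$ lies in $\mathbb B$ and occupies a fraction of it that depends only on $m$. On this cube the cosines are uncorrelated and have variance $1/2$. Hence $\operatorname{Cov}_U(F)\succeq c_m'N^{-2}I$ for some $c_m'>0$, and so $\lambda_N\ge c_m'w^2N^{-2}$. As $N\ge4m$, we have $\sum_{m<i\le N}i^{-1/2}\ge\frac34\sqrt N$ and $N\ge4d/5$. Substituting into (3) gives $\Psi(\Sigma)\ge c_mw^2d^{1-2q}$. ∎

### A.7 Proof of Theorem 4.4

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. Suppose that independent positive semidefinite $d\times d$ matrices $X_i$ satisfy $\|X_i\|\le R$ and $\sum_i\mathbb EX_i=\mu I$. Then $\sum_iX_i\succeq\mu I/2$ with probability at least $1-de^{-\mu/(8R)}$.

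**(a)** Write $\nu$ as a mixture in which $U$ has weight $1/\kappa$. Let $n=\lfloor k/2\rfloor\ge k/3$. For $i\le n$, put $z_i=(y_{2i}-y_{2i-1})/\sqrt2$ if both samples come from the component $U$, and $z_i=0$ otherwise. Then
$$\mathbb Ez_iz_i^\top=\Sigma_U/\kappa^2,\qquad\sum_iz_iz_i^\top\preceq(k-1)\widehat\Sigma .$$

Let $\zeta=w^2h^{m+4}/m$ and $J=\Sigma_U+\zeta I$. Since $h\le1$, inequality (5) gives $(\theta\cdot z_i)^2\le36mh^{-m}\theta^\top J\theta$ for every $\theta$. The matrices
$$X_i=J^{-1/2}\big(z_iz_i^\top+\kappa^{-2}\zeta I\big)J^{-1/2}$$
thus have mean $I/\kappa^2$ and norm at most $R=37mh^{-m}$. Our choice of $h$ gives $n/(8\kappa^2R)\ge\ell$. So with probability at least $1-\alpha$ we have $\sum_iX_i\succeq nI/(2\kappa^2)$, and then
$$\Sigma_U\preceq J\preceq6\kappa^2\widehat\Sigma+2\zeta I=\widetilde\Sigma .$$
On this event, the coverage argument of Section A.3 applies to $\widetilde\Sigma$.

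For the energy, (1) bounds the trace of $\widehat\Sigma$ on the last $N$ coordinates by $32w^2$. The eigenvalues of $\widetilde\Sigma$ therefore satisfy $\widetilde\lambda_i\le Cw^2/m$ for $i>2m$. For these indices, (8) and the subadditivity of $\lambda\mapsto\lambda^{q/2}$ give
$$\phi(\widetilde\lambda_i)\le C\big(w^{1-q}\widehat\lambda_i^{\,q/2}+wh^2\big).$$
Substitute this into (2), and bound the first $2m$ terms as in Section A.3. The claim follows from $\sum_{i\le d}i^{-1/2}\le2\sqrt d$ and $h^4\le C(\ell/k)^{4/m}$.

**(b)** Fix $(Y,\nu)\in\mathfrak N_{1/4}$. Take $t_0$ from (13), and let $r=(10k)^{-1/m}/48$. For $i\le N$, the map
$$F^{(i)}(t)=F(t)+\frac{r^2}{4C_\chi}\,\chi\big((t-t_0)/r\big)\,e_i$$
defines a neighborhood $(Y^{(i)},\nu)\in\mathfrak N_1$.

Run the procedure on $Y$ and on $Y^{(i)}$ with the same draws of $t$ and the same internal randomness. By (13), the two samples coincide with probability at least $9/10$. So with probability at least $9/10-1/4-1/4=2/5$, the law returned for $Y$ certifies both $Y(t_0)$ and $Y^{(i)}(t_0)$. On that event, Lemma A.1 gives $\operatorname{sd}(\delta_{m+i})\ge wr^2/(48C_\chi)$.

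Summing the expected variances over $i$ shows that the expected energy is at least $cNw^2k^{-4/m}$. By (4), it is also at least $\frac34m\rho^2/144\ge cmw^2k^{-4/m}$. Since $d=N+m$, the claim follows. ∎
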